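# Unavoidable Traps in Implicit Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a displacement convex family of generative models, the level sets of the 1-Wasserstein distance to the data are connected above a threshold that exceeds the optimum by twice the expected data diameter. We ask how much a well chosen family, convex or not, can improve this guarantee. Consider any family that can memorize $N$ points of $\mathbb R^d$ and has metric entropy at most $\Lambda Nd$. When $d$ is at least polylogarithmic in $N$ and $\Lambda Nd$ is below $N^2$ by a polylogarithmic factor, some data distribution creates a spurious valley whose depth and suboptimality are both at least $c/\log\Lambda$. An explicit family shows that this rate is optimal. Reducing the traps to size $\varepsilon$ therefore costs an overparametrization factor $\exp(\Theta(1/\varepsilon))$.

## 1 Introduction

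An implicit generative model produces samples by applying a parametrized function $G_\theta$ to a source of noise. A popular way to train it is to decrease the 1-Wasserstein distance $W_1(Q,P_\theta)$ between the data distribution $Q$ and the distribution $P_\theta$ of these samples [3]. This cost is not convex, and we would like to know how far from the optimum a descent algorithm can get stuck.

Bottou, Arjovsky, Lopez-Paz and Oquab [6, Theorem 6.9] give an answer that involves only the set $\mathcal F$ of model distributions. If any two elements of $\mathcal F$ are joined within $\mathcal F$ by a displacement geodesic, then the level set $\{P\in\mathcal F: W_1(Q,P)\le M\}$ is connected whenever

$$M>\inf_{P\in\mathcal F}W_1(Q,P)+2D,\qquad D=2\min_{x_0}\mathbb E_{x\sim Q}\|x-x_0\|. \tag{1}$$

The margin $2D$ is large, and these authors expect particular cases to allow a much smaller one. A bad example cannot settle this matter, because the practitioner chooses the family and can simply avoid that example. One can also enlarge the model, in the hope that spare parameters will open passages between the valleys.

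We prove a lower bound that covers such choices. It assumes only that the family can memorize $N$ points, and that it does so with a description length somewhat smaller than $N^2$. Within this range, no architecture improves the margin by more than the logarithm of its overparametrization factor.

Section 2 defines traps, states the lower bound, and applies it to parametric generators. Section 3 gives the proof. Section 4 constructs a family that attains the bound. Section 5 shows that, on the displacement convex family of point clouds, the Energy Distance has only small traps whereas $W_1$ has traps of constant size.

## 2 Traps and overparametrization

### 2.1 Setup

The sample space is the Euclidean space $\mathbb R^d$, with closed unit ball $\mathbb B$. A *model family* $\mathcal F$ is an arbitrary set of probability distributions with finite first moments, equipped with the distance $W_1$. Logarithms are natural.

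An *$N$-point cloud* is a distribution $\frac1N\sum_{j=1}^N\delta_{y_j}$ with $y_1,\dots,y_N\in\mathbb B$. We say that $\mathcal F$ *memorizes $N$ points* when each $N$-point cloud is within distance $10^{-5}$ of an element of $\mathcal F$.

The *metric entropy* $H(\mathcal F,\eta)$ is the logarithm of the least size of a subset $\mathcal F_\eta\subset\mathcal F$ such that each element of $\mathcal F$ is within distance $\eta$ of an element of $\mathcal F_\eta$. Since a cloud has $Nd$ coordinates, the ratio of the entropy to $Nd$ measures overparametrization.

**Definition 2.1 (Trap).** Let $f$ be a continuous cost function on $\mathcal F$, with level sets $\mathcal L(M)=\{P\in\mathcal F:f(P)\le M\}$. A nonempty subset $T\subset\mathcal L(M)$ is a *trap* at level $M$ when the following three quantities are positive:

- its *height* $\inf_T f-\inf_{\mathcal F}f$,
- its *depth* $M-\inf_T f$,
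- its *width* $\inf\{W_1(P,P'):P\in T,\ P'\in\mathcal L(M)\setminus T\}$.

The cost is $f(P)=W_1(Q,P)$ except in Section 5. A curve that starts in $T$ cannot leave it without rising above the level $M$. The same holds for a sequence whose steps are shorter than the width. When $\mathcal F$ is compact, so is $T$, and the minimizers of $f$ on $T$ are spurious local minima.

### 2.2 A lower bound for arbitrary families

**Theorem 2.2.** *There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge3$ and $\ell=\log\Lambda$, and let the positive integers $N,d$ satisfy*

$$d\ge C\ell^4\log N,\qquad N\ge C\ell^6\Lambda d. \tag{2}$$

*Let $\mathcal F$ be any model family that memorizes $N$ points and satisfies*

$$H(\mathcal F,c/\ell)\le\Lambda Nd. \tag{3}$$

*Then there is an empirical distribution $Q$ on at most $C\ell\Lambda Nd$ points of the unit sphere for which $W_1(Q,\cdot)$ has a trap in $\mathcal F$ whose width is at least $1/3$ and whose height and depth are at least $c/\log\Lambda$.*

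This target has $D\le2$. For every such family, the margin $2D$ in (1) therefore cannot be lowered to $cD/(2\log\Lambda)$. The trap also withstands long steps and small uphill moves. It survives small perturbations of $Q$, because the cost is 1-Lipschitz in $Q$.

The negative results that we know for Wasserstein costs concern specific families. Displacement convexity of the distance can fail [2, 6], and the projection on a geodesically convex set need not be unique [1]. Mérigot, Santambrogio and Sarrazin [15] describe bad critical points of $W_2$ on point clouds, together with positive guarantees that deteriorate with the dimension. Obstructions that hold for general nonlinear models are known for regression [11, 18]. To our knowledge, none of these results bounds the depth and the height of a valley from below using only the capacity and the size of the model.

Our hypotheses resemble those of Bubeck and Sellke [7], who also confront memorization with a parameter count. Our conclusion is a form of the overlap gap property [14].

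**Remark 2.3.** The dimension must be at least of order $\log N$. Indeed, if $(3\cdot10^5)^d\le N$, the ball has a $10^{-5}$-net with at most $N$ points. The distributions on this net memorize $N$ points and satisfy (3) as soon as $\Lambda$ exceeds an absolute constant, by (4) below. They have no traps because their level sets are stable under mixtures.

### 2.3 Parametric generators

Suppose that $\theta$ ranges over a subset of a ball of radius $R$ in a $k$-dimensional normed space, and that $\theta\mapsto P_\theta$ is $L$-Lipschitz. It suffices for this that $\mathbb E_z\|G_\theta(z)-G_{\theta'}(z)\|\le L\|\theta-\theta'\|$. The usual volume bound for a maximal $\eta/L$-separated set of parameters gives

$$H(\mathcal F,\eta)\le k\log(1+2RL/\eta). \tag{4}$$

**Corollary 2.4.** *Let $N$ be large enough and let $\log^6N\le d\le\sqrt N$. If such a family memorizes $N$ points and $k\log(2+RL)\le N^{3/2}$, then some target on the unit sphere creates a trap whose height and depth are at least $c/\log N$.*

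*Proof.* Take $\Lambda=N^{0.6}/d$. For large $N$, condition (2) holds and (4) gives $H(\mathcal F,c/\ell)\le N^{1.6}$. ∎

The allowance of $N^{3/2}$ parameters is generous, since deep ReLU generators can memorize $N$ points with $O(Nd)$ parameters when $N\ge d$ [17]. Economical architectures obey a stronger bound.

**Example 2.5.** Let $z$ be uniform on $[0,1]^q$ with $1\le q\le d$, and let

$$G_\theta(z)=v_0+\sum_{j=1}^{2N}v_j\,\big(\langle\omega_j,z\rangle+\beta_j\big)_+$$

with all scalar parameters in $[-N^2,N^2]$. Given $y_1,\dots,y_N\in\mathbb B$, the network

$$y_1+\sum_{j=1}^{N-1}(y_{j+1}-y_j)\Big[(N^2z_1-jN+1)_+-(N^2z_1-jN)_+\Big]$$

takes its values in $\mathbb B$ and equals $y_j$ when $\frac{j-1}N\le z_1\le\frac jN-\frac1{N^2}$. It therefore reproduces the cloud within $2/N$.

Assume $\log^2N\le d\le N/\log^2N$. We have $k\le7Nd$, and $RL$ is polynomial in $N$, so (3) holds with $\Lambda=O(\log N)$. For large $N$, some target thus creates a trap whose height and depth are $\Omega(1/\log\log N)$.

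## 3 The construction of a trap

This section proves Theorem 2.2. The data points will roughly have the form $\frac12a+\frac12b+\text{noise}$, where $a$ and $b$ come from two disjoint lists of nearly orthogonal directions. One good model memorizes the first list and another memorizes the second.

An intermediate model has two options. It can produce samples aligned with both $a$ and $b$, but this requires knowing which pairs occur in the data, and (3) forbids it. It can also serve some data points through $a$ and the others through $b$, but it must then store more directions, with smaller weights.

The family may be able to afford this second option. We therefore start from two models that have already exhausted it. We find them by minimizing an auxiliary cost that rewards small weights.

### 3.1 Constants

Set $\delta=10^{-5}$, $\eta=c/\ell$, $H=\Lambda Nd$, and

$$K=\frac{8\Lambda N}{\eta^3},\quad n=\Big\lceil\frac{4H}\eta\Big\rceil,\quad J=\Big\lceil\frac1\eta+\log_2N\Big\rceil,\quad \lambda=\frac{\delta}{\log(K/N)},\quad \tau=\frac{\delta\lambda}3 .$$

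For $c\le1$ we have $1\le\log(K/N)\le\ell\,(7+3\log(1/c))$. A small enough absolute constant $c$ therefore ensures

$$1000\,\eta\le\tau\le\delta^2/3. \tag{5}$$

We now fix $c$. Since $\ell\le\log N$, we have $\log(2^JN)=O(\log N)$. For a large enough absolute constant $C$, we then have $n\le C\ell H$, and (2) implies

$$\frac{2K}{\eta^2}\le n\le\frac{\eta^5N^2}{16},\qquad \eta^3N>16,\qquad (2^JN)^2e^{-\eta^4d/8}\le\frac14 . \tag{6}$$

In particular $K\le n\le N^2\le 2^JN$. We also fix an $\eta$-net $\mathcal F_\eta\subset\mathcal F$ with at most $e^H$ elements.

### 3.2 What a small family can see

We say that a point $y$ *sees* a unit vector $a$ when $|\langle a,y\rangle|>\eta\|y\|$. No point sees the zero vector. The following counting argument is the only way in which we use (3).

**Lemma 3.1.** *Let $V_1,\dots,V_q$ be independent random subsets of $\mathbb R^d$, with jointly measurable indicators, such that $\Pr\{y\in V_i\}\le\beta$ for all $y$ and $i$. For all $R,s>0$, the property*

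$$\forall P\in\mathcal F_\eta\qquad\sum_{i=1}^q\min\{1/R,\,P(V_i)\}\le\eta$$

*fails with probability at most $\exp\big(H+qR\beta(e^s-1)-sR\eta\big)$.*

*Proof.* For a fixed $P$, the variables $X_i=\min\{1,RP(V_i)\}$ are independent, belong to $[0,1]$, and have mean at most $R\beta$. Hence $\mathbb E e^{sX_i}\le1+(e^s-1)R\beta$. Apply Markov's inequality to $\exp(s\sum_iX_i)$ and sum over $\mathcal F_\eta$. ∎

Like the sphere example of [4] and [6, Example 3.5], our construction relies on random directions in high dimension.

**Lemma 3.2.** *There is a set $\Omega$ of $2^JN$ unit vectors with the following properties.*

*i) Distinct $a,a'\in\Omega$ satisfy $|\langle a,a'\rangle|\le\eta^2/2$.*

*ii) Each point sees at most $2/\eta^2$ elements of $\Omega$.*

*iii) Let $(\alpha,y)$ be any random pair such that $\alpha\in\Omega\cup\{0\}$ and the law of $y$ belongs to $\mathcal F_\eta$. With $p_a=\Pr\{\alpha=a\}$,*

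$$\Pr\{\,y\text{ sees }\alpha\ \text{ and }\ p_\alpha\le1/K\,\}\le\eta .$$

*Proof.* Draw the vectors independently and uniformly on the sphere. We use the cap bound $\Pr\{\langle a,e\rangle\ge t\}\le e^{-dt^2/2}$, valid for a fixed unit vector $e$ and $0\le t<1$ [5, Lemma 2.2]. By (6), property (i) fails with probability at most $1/4$.

Apply Lemma 3.1 to the sets $V_a=\{y:y\text{ sees }a\}$, with $\beta=2e^{-\eta^2d/2}$, $R=K$ and $s=\eta^2d/4$. We have $sR\eta=2H$, and (6) gives $qR\beta e^s\le1/2$. The failure probability is at most $e^{1/2-H}<1/2$. Outside this event, (iii) holds because its left-hand side is at most $\sum_a\min\{1/K,P(V_a)\}$, where $P$ is the law of $y$.

Finally, (i) implies (ii). If $y$ sees $m\ge1$ vectors, their sum with suitable signs has norm greater than $m\eta$ and squared norm at most $m+m^2\eta^2/2$. Hence $m<2/\eta^2$. ∎

### 3.3 An auxiliary cost

For $x\in\mathbb B$ and $y\in\mathbb R^d$, define

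$$\psi(x,y)=\sqrt{1+\|y\|^2-2\langle x,y\rangle}=\sqrt{\|y-x\|^2+1-\|x\|^2}.$$

This function is 1-Lipschitz in $y$, and equals $\|x-y\|$ when $\|x\|=1$.

A *codeword* is either $0$ or a vector $ra$ with $a\in\Omega$ and $\frac12\le r\le\frac12+\delta$. We say that $y$ *fits* the codeword $u$ when $u\ne0$ and $\|y-u\|\le0.1$. Let $\kappa=\frac{\sqrt3}2-\delta$.

**Lemma 3.3.**

*i) For $x,u\in\mathbb B$, the difference $|\psi(x,y)-\psi(u,y)|$ is at most $2$. It is at most $2.5\,\epsilon$ if $\|u\|\le0.6$ and $|\langle x-u,y\rangle|\le\epsilon\|y\|$ with $\epsilon\ge0$.*

*ii) Every codeword satisfies $\psi(u,y)\ge\kappa$. If a random codeword $u$ and a random point $y$ satisfy $\mathbb E\,\psi(u,y)\le\kappa+3\delta$, then $y$ fits $u$ with probability at least $0.994$.*

*iii) If $y$ fits $ra$, then $y$ sees $a$, and $\psi(r'a,y)\le\psi(ra,y)-0.4\,(r'-r)$ for $r\le r'\le0.6$.*

*Proof.* (i) Both values lie between $|1-\|y\||$ and $1+\|y\|$. Under the additional assumptions, their squares differ by at most $2\epsilon\|y\|$, and
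$$\psi(u,y)^2\ge(1-0.6\|y\|)^2+0.64\|y\|^2\ge(0.8\|y\|)^2 .$$

(ii) Codewords satisfy $1-\|u\|^2\ge\kappa^2$. When $y$ does not fit $u$, we have $\psi(u,y)\ge\sqrt{\kappa^2+0.01}\ge\kappa+0.005$. This happens with probability at most $3\delta/0.005=0.006$.

(iii) We have $\langle a,y\rangle\ge0.4$ and $\|y\|<1$, so $y$ sees $a$. The square of $\psi$ decreases by at least $0.8(r'-r)$, and both values of $\psi$ are below $1$. ∎

We now assign longer codewords to smaller weights, using the radius

$$r(w)=\frac12+\lambda\log\frac1{Nw}\ \in\ \Big[\frac12,\frac12+\delta\Big],\qquad \frac1K\le w\le\frac1N .$$

**Definition 3.4.** A *labeled model* on $S\subset\Omega$ is a random pair $(\alpha,y)$ such that the law of $y$ belongs to $\mathcal F_\eta$, the label $\alpha$ belongs to $S\cup\{0\}$, and each weight $w_a=\Pr\{\alpha=a\}$, $a\in S$, is zero or belongs to $[1/K,1/N]$. Its *cost* is $\mathbb E\,\psi(r(w_\alpha)\alpha,y)$, where the first argument is $0$ when $\alpha=0$. We write $\Phi(S)$ for the infimum of these costs.

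**Lemma 3.5.** *There are disjoint sets $A,B\subset\Omega$ such that $\phi=\Phi(A\cup B)$ satisfies*

$$\max\{\Phi(A),\Phi(B)\}<\phi+\eta,\qquad \phi+3\tau\le\kappa+3\delta .$$

*Proof.* Suppose that $S$ contains distinct vectors $a_1,\dots,a_N$. The cloud on the points $a_j/2$ is within $\delta+\eta$ of an element of $\mathcal F_\eta$, and an optimal transport plan between them defines a labeled model with weights $1/N$. Therefore

$$\kappa\le\Phi(S)\le\tfrac{\sqrt3}2+\delta+\eta=\kappa+2\delta+\eta .$$

By (5), this gives the second inequality for every such $S$.

Starting from $\Omega$, split the current set into equal halves and keep a half with the larger value of $\Phi$. After $J$ steps the set has $N$ elements, and $\Phi$ has increased by at most $3\delta$. One of these steps increases it by at most $3\delta/J<\eta$. Let $A$ and $B$ be the two halves at that step. ∎

Fix labeled models $(\alpha^0,y^0)$ on $A$ and $(\alpha^1,y^1)$ on $B$, both with cost at most $\phi+\eta$. Let $P_0,P_1$ be the laws of $y^0,y^1$, and let $\nu_0,\nu_1$ be the laws of the labels.

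From now on, $w_a$ denotes the weight of $a\in A\cup B$ in the relevant one of these two models. We write $\hat a=r(w_a)a$ when $w_a>0$, and $\hat0=0$.

### 3.4 The target distribution

In the rest of this section, a random index $i$ is always uniform on $\{1,\dots,n\}$.

**Lemma 3.6.** *There are pairs $(a_j,b_j)\in\operatorname{supp}\nu_0\times\operatorname{supp}\nu_1$, $j=1,\dots,n$, with the following properties.*

*i) For all $A'\subset\operatorname{supp}\nu_0$ and $B'\subset\operatorname{supp}\nu_1$,*
$$\big|\Pr\{a_i\in A',\,b_i\in B'\}-\nu_0(A')\,\nu_1(B')\big|\le\eta .$$

*ii) For any coupling of $i$ with a point $y$ whose law belongs to $\mathcal F_\eta$, the probability that $y$ sees both $a_i$ and $b_i$ is at most $\eta$.*

*iii) Both $\frac1n\sum_j\Pr\{y^0\text{ sees }b_j\mid\alpha^0=a_j\}$ and $\frac1n\sum_j\Pr\{y^1\text{ sees }a_j\mid\alpha^1=b_j\}$ are at most $\eta$.*

*Proof.* Draw the pairs independently from $\nu_0\otimes\nu_1$. Using (6), we check that each property fails with probability less than $1/4$.

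Each support has at most $K+1$ elements. By Hoeffding's inequality, (i) fails with probability at most $2\cdot4^{K+1}e^{-2n\eta^2}\le8\cdot4^Ke^{-4K}$.

By Lemma 3.2.ii, a fixed point sees $a_j$ with probability at most $2/(\eta^2N)$, and likewise for $b_j$. Apply Lemma 3.1 to the sets $V_j$ of points that see both, with $\beta=4/(\eta^4N^2)$, $q=R=n$ and $s=1$. Since $2n\beta\le\eta/2$, the failure probability is at most $e^{H-n\eta/2}\le e^{-H}$. This gives (ii), because the probability in (ii) is at most $\sum_j\min\{1/n,P(V_j)\}$, where $P$ is the law of $y$.

Since $a_j$ and $b_j$ are independent, each average in (iii) has expectation at most $2/(\eta^2N)$. By Markov's inequality, (iii) fails with probability at most $4/(\eta^3N)$. ∎

Choose distinct vectors $\xi_1,\dots,\xi_n\in\Omega$ and define

$$Q=\frac1n\sum_{j=1}^n\delta_{x_j},\qquad x_j=\hat a_j+(1+\tau)\,\hat b_j+\sigma_j\xi_j ,$$

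where $\sigma_j\in[0,2]$ is such that $\|x_j\|=1$. It exists because the first two terms have norms at most $0.51$ and are nearly orthogonal, so their sum has norm less than $1$. The factor $1+\tau$ gives a slight advantage to $P_1$.

Lemma 3.3.i, with $\epsilon=2.51\eta$, shows that

$$\begin{aligned}
\big|\,\|x_j-y\|-\psi(\hat a_j,y)\,\big|&\le7\eta&&\text{if $y$ sees neither $\xi_j$ nor $b_j$,}\\
\big|\,\|x_j-y\|-\psi((1+\tau)\hat b_j,y)\,\big|&\le7\eta&&\text{if $y$ sees neither $\xi_j$ nor $a_j$.}
\end{aligned} \tag{7}$$

Since $1/n\le1/K$, Lemma 3.2.iii also shows that

$$\Pr\{y\text{ sees }\xi_i\}\le\eta \tag{8}$$

for any coupling of $i$ with a point $y$ whose law belongs to $\mathcal F_\eta$.

**Proposition 3.7.** *We have $W_1(Q,P_0)\le\phi+14\eta$ and $W_1(Q,P_1)\le\phi+14\eta-0.19\,\tau$.*

*Proof.* By Lemma 3.6.i, the law of $a_i$ is within $\eta$ of $\nu_0$ in total variation. Couple $i$ and $\alpha^0$ so that $a_i=\alpha^0$ with probability at least $1-\eta$. Draw $y^0$ from its conditional law given $\alpha^0$, conditionally independently of $i$.

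By Lemma 3.6.iii and (8), outside an event of probability at most $3\eta$, we have $a_i=\alpha^0$ and $y^0$ sees neither $b_i$ nor $\xi_i$. We use (7) outside this event and the bound $2$ of Lemma 3.3.i on it:

$$W_1(Q,P_0)\le\mathbb E\,\psi(\hat\alpha^0,y^0)+7\eta+6\eta\le\phi+14\eta .$$

The same argument gives $W_1(Q,P_1)\le\mathbb E\,\psi((1+\tau)\hat\alpha^1,y^1)+13\eta$. By Lemmas 3.3.ii and 3.5, the point $y^1$ fits $\hat\alpha^1$ with probability at least $0.994$. In that case the factor $1+\tau$ lowers $\psi$ by at least $0.2\tau$. Otherwise it raises $\psi$ by at most $2.5\cdot0.51\,\tau\le1.3\tau$. We conclude with $0.994\cdot0.2-0.006\cdot1.3\ge0.19$. ∎

### 3.5 Intermediate models

The next proposition creates the barrier. A model that uses both lists necessarily lowers the weights of many labels. Lengthening their codewords then decreases its cost, which can never go below $\phi$.

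**Proposition 3.8.** *Let $(i,y,\chi)$ be a random triple such that the law of $y$ belongs to $\mathcal F_\eta$ and $\chi\in\{0,1\}$. Let $\alpha=a_i$ when $\chi=0$ and $\alpha=b_i$ when $\chi=1$. Set $t=\Pr\{\chi=1\}$ and $g=\mathbb E\,\psi(\hat\alpha,y)$. Then $g\ge\phi-8\eta$. If $0.1\le t\le0.9$, then*

$$g\ge\phi+3\tau-8\eta .$$

*Proof.* First replace $\alpha$ by $0$ whenever $\langle\alpha,y\rangle<0$. This does not increase $g$, so it suffices to treat the modified label. By Lemma 3.5, we can also assume $g\le\kappa+3\delta$. Then $y$ fits $\hat\alpha$ with probability at least $0.994$.

For $a\in A\cup B$, let $p_a=\Pr\{\alpha=a\}$. The label $a\in A$ can only occur when $a_i=a$, and similarly for $B$. Lemma 3.6.i therefore gives $\sum_a(p_a-w_a)_+\le2\eta$.

Define a new label $\alpha'$ as follows. If $\alpha=0$ or $p_\alpha\le1/K$, let $\alpha'=0$. Otherwise keep $\alpha'=\alpha$ with probability $\min\{1,w_\alpha/p_\alpha\}$, and let $\alpha'=0$ in the remaining case. The nonzero weights are now $w'_a=\min\{p_a,w_a\}\in[1/K,1/N]$. Hence $(\alpha',y)$ is a labeled model on $A\cup B$, and its cost is at least $\phi$. We compare this cost with $g$.

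- The random erasures have probability at most $2\eta$ and add at most $4\eta$.
- Erasing the labels with $p_\alpha\le1/K$ that $y$ sees adds at most $2\eta$, by Lemma 3.2.iii.
- Erasing those that $y$ does not see adds at most $2.5\cdot0.51\,\eta\le2\eta$, by Lemma 3.3.i.
- For the labels that are kept, the radius goes from $r(w_\alpha)$ to $r(w'_\alpha)\ge r(w_\alpha)$. This never increases $\psi$, because $\langle\alpha,y\rangle\ge0$.

Together with Lemma 3.3.iii, this gives

$$\phi\le g+8\eta-0.4\;\mathbb E\Big[\big(r(w'_\alpha)-r(w_\alpha)\big)\,\mathbf 1\{\alpha'\ne0,\ y\text{ fits }\hat\alpha\}\Big], \tag{9}$$

which proves the first claim.

Now assume $0.1\le t\le0.9$ and let $\gamma=1/1200$. Let $A'\subset A$ and $B'\subset B$ be the sets of labels such that $p_a>(1-\gamma)w_a$. By Lemma 3.6.i,

$$\Pr\{a_i\in A',\ \chi=1\}\le\Pr\{a_i\in A'\}-\Pr\{\alpha\in A'\}\le\gamma+\eta ,$$

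and likewise $\Pr\{b_i\in B',\ \chi=0\}\le\gamma+\eta$. One of these two events occurs whenever $a_i\in A'$ and $b_i\in B'$. Using Lemma 3.6.i again,

$$\nu_0(A')\,\nu_1(B')\le2\gamma+3\eta\le1/400 .$$

One of the factors is at most $0.05$. The two cases being symmetric, suppose that it is $\nu_0(A')$.

Consider the event that $\chi=0$, $a_i\notin A'$, $y$ fits $\hat\alpha$, and $p_\alpha>1/K$. A point that fits $\hat\alpha$ sees $\alpha$, so Lemma 3.2.iii controls the last requirement. This event thus has probability at least

$$0.1-(0.05+\eta)-0.006-\eta\ge0.04 .$$

On this event, the label is kept and $w'_\alpha\le(1-\gamma)w_\alpha$, so its radius grows by at least $\gamma\lambda$. The term subtracted in (9) is therefore at least $0.4\cdot0.04\,\lambda/1200\ge\delta\lambda=3\tau$. ∎

*Proof of Theorem 2.2.* Let $M=\phi+\tau$ and $P\in\mathcal L(M)$. Choose $P'\in\mathcal F_\eta$ within $\eta$ of $P$, and couple $i$ with $y\sim P'$ so that $\mathbb E\|x_i-y\|=W_1(Q,P')$. Let $\chi=1$ when $y$ sees $b_i$ and $\chi=0$ otherwise. Define $\alpha$, $t$ and $g$ as in the statement of Proposition 3.8.

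By (8) and Lemma 3.6.ii, outside an event of probability at most $2\eta$, the first line of (7) applies when $\chi=0$ and the second when $\chi=1$. Removing the factor $1+\tau$ changes $\psi$ by at most $1.3\tau$. Therefore

$$W_1(Q,P)\ge W_1(Q,P')-\eta\ge g-1.3\,\tau t-12\eta . \tag{10}$$

With (5), this gives $g\le\phi+2.3\tau+12\eta<\phi+3\tau-8\eta$. Proposition 3.8 then forces $t<0.1$ or $t>0.9$. Moreover $g\le\kappa+3\delta$, so $y$ fits $\hat\alpha$ with probability at least $0.994$.

Let $U_A$ be the set of points that fit some $\hat a$ with $a\in A$, and define $U_B$ similarly. By Lemma 3.2.i, the distance between these sets is at least $\frac12\sqrt{2-\eta^2}-2\delta-0.2\ge\frac12$. The 1-Lipschitz function

$$\zeta(y)=\min\{\operatorname{dist}(y,U_A),\tfrac12\}$$

thus equals $0$ on $U_A$ and $\frac12$ on $U_B$. It follows that $\mathbb E_P\zeta\le0.053+\eta$ when $t<0.1$, and that $\mathbb E_P\zeta\ge0.447-\eta$ when $t>0.9$.

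Let $T=\{P\in\mathcal L(M):\mathbb E_P\zeta\le\frac14\}$. We check the three requirements.

*Width.* The dichotomy above shows that the distance between $T$ and $\mathcal L(M)\setminus T$ is at least $0.394-2\eta>1/3$.

*Depth.* Since $y^0$ fits $\hat\alpha^0$ with probability at least $0.994$, we have $\mathbb E_{P_0}\zeta\le0.003$. Proposition 3.7 then shows that $P_0\in T$ and that the depth is at least $\tau-14\eta\ge\eta$.

*Height.* Every $P\in T$ has $t<0.1$. By (10) and Proposition 3.8, $W_1(Q,P)\ge\phi-0.13\tau-20\eta$. Comparing with $P_1$, the height is at least $0.06\tau-34\eta\ge\eta$.

Since $\eta=c/\log\Lambda$, this completes the proof. ∎

## 4 The tightness of the bound

Mixtures never increase the cost above the larger of its two endpoint values, but repeated mixing requires more and more atoms. We can limit their number by pulling light atoms toward the origin.

For $0<\varepsilon\le1$ and $0<w\le1/N$, let $\rho(w)=\max\{0,\,1+\varepsilon\log(Nw)\}$, and let $\rho(0)=0$. Let $\mathcal G_\varepsilon$ be the family of the probability distributions that can be written as finite sums

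$$P=\sum_jw_j\,\delta_{y_j},\qquad 0\le w_j\le\frac1N,\qquad\|y_j\|\le\rho(w_j),$$

where the points $y_j$ need not be distinct.

**Theorem 4.1.** *Let $\Lambda$ exceed a suitable absolute constant and let $\varepsilon=2/\log\Lambda$. For all $N$ and $d$, the family $\mathcal G_\varepsilon$ contains every $N$-point cloud and satisfies (3). For every target $Q$ with a finite first moment,*

*i) every trap has depth less than $\varepsilon\log2$;*

*ii) every trap whose width exceeds $3/N$ has height at most $\varepsilon$.*

Both the depth and the height in Theorem 2.2 are therefore optimal up to constant factors. Under condition (2), the best possible family has traps of size $\Theta(1/\log\Lambda)$.

The construction borrows from several places. Charging an atom for the logarithm of its weight is the principle of entropy-constrained quantization [10]. Dilworth, Howard and Roberts [12] use the entropy to build approximately convex sets. The estimate behind (ii) is akin to the additive one-nat guarantee for minimum entropy set cover [8]. The general strategy of lowering barriers with spare capacity appears in Freeman and Bruna [13].

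*Proof.* The family contains the clouds because $\rho(1/N)=1$. A term with $y_j\ne0$ has weight greater than $1/(N\sqrt\Lambda)$, and the mass at the origin can be written with $N$ terms. Hence $\lfloor2N\sqrt\Lambda\rfloor$ terms always suffice, and $\mathcal G_\varepsilon$ is compact. The parametrization is 2-Lipschitz for the norm $\max\{\|w\|_1,\max_j\|y_j\|\}$. By (4), for large $\Lambda$,

$$H(\mathcal G_\varepsilon,c/\ell)\le4\sqrt\Lambda\,Nd\,\log(1+4\ell/c)\le\Lambda Nd .$$

To *lower* a term $w\delta_y$ to a weight $w'\le w$ means to change its weight and project $y$ on the ball of radius $\rho(w')$. This moves $y$ by at most $\varepsilon\log(w/w')$.

Let $T$ be a trap. Let $P=\sum_jw_j\delta_{y_j}$ minimize the cost on $T$, and let $P^*=\sum_kw^*_k\delta_{y^*_k}$ minimize it on $\mathcal G_\varepsilon$. Note that $P^*\notin T$.

(i) For $t\in[0,1]$, lower the terms of $P$ to the weights $(1-t)w_j$ and those of $P^*$ to the weights $tw^*_k$. Their sum $P_t$ describes a continuous curve from $P$ to $P^*$ in $\mathcal G_\varepsilon$, and

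$$W_1\big(P_t,\,(1-t)P+tP^*\big)\le\varepsilon\Big((1-t)\log\frac1{1-t}+t\log\frac1t\Big)\le\varepsilon\log2 .$$

Since $W_1(Q,\cdot)$ is convex along mixtures, $W_1(Q,P_t)\le W_1(Q,P)+\varepsilon\log2$. The curve leaves $T$, so the depth is less than $\varepsilon\log2$.

(ii) Glue optimal transport plans from $Q$ to $P$ and to $P^*$ into a random triple $(x,\mathsf j,\mathsf k)$, where $\mathsf j$ and $\mathsf k$ index the terms. Let $\pi_{jk}=\Pr\{\mathsf j=j,\mathsf k=k\}$. For each $k$, form $P^k\in\mathcal G_\varepsilon$ by lowering the terms of $P$ to the weights $w_j-\pi_{jk}$ and adding the term $w^*_k\delta_{y^*_k}$.

Before the projections, this distribution is the law of the point equal to $y^*_k$ when $\mathsf k=k$ and to $y_{\mathsf j}$ otherwise. The projections move it by at most

$$\varepsilon\sum_j(w_j-\pi_{jk})\log\frac{w_j}{w_j-\pi_{jk}}\le\varepsilon\sum_j\pi_{jk}=\varepsilon w^*_k ,$$

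where terms of zero weight contribute nothing. Hence $W_1(P,P^k)\le(2+\varepsilon)w^*_k\le3/N$, and

$$W_1(Q,P^k)-W_1(Q,P)\le\mathbb E\big[\mathbf 1\{\mathsf k=k\}\,(\|x-y^*_{\mathsf k}\|-\|x-y_{\mathsf j}\|)\big]+\varepsilon w^*_k .$$

The right-hand sides sum to $W_1(Q,P^*)-W_1(Q,P)+\varepsilon$. If the height exceeds $\varepsilon$, some $P^k$ therefore has a lower cost than $P$. It belongs to the level set but not to $T$, so the width is at most $3/N$. ∎

## 5 Wasserstein traps vs. Energy Distance traps

The Energy Distance is defined by

$$\mathcal E(Q,P)^2=2\,\mathbb E\|x-y\|-\mathbb E\|x-x'\|-\mathbb E\|y-y'\|,$$

where $x,x'\sim Q$ and $y,y'\sim P$ are independent. The analysis of [6] favors $W_1$ over $\mathcal E$ because implicit families tend to follow displacements rather than mixtures.

The family of $N$-point clouds is a natural test. It is displacement convex, since an optimal plan between two clouds can be chosen to be a permutation, and it is not stable under mixtures. Yet the comparison goes the other way.

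**Proposition 5.1.** *There are absolute constants $c',C'>0$ such that, on the family of $N$-point clouds with $N\ge2$ and $C'\log N\le d\le N/C'$,*

*i) for some $Q$ supported in $\mathbb B$, the cost $W_1(Q,\cdot)$ has a trap whose height, depth and width are at least $c'$;*

*ii) for every $Q$ supported in $\mathbb B$, each trap of the cost $\mathcal E(Q,\cdot)$ whose height exceeds $\sqrt{2/N}$ has depth and width at most $2/N$.*

Part (ii) is the standard averaging argument for greedy approximation in a Hilbert space, familiar from kernel herding [9]. We include it for comparison.

*Proof.* (i) By (4), the entropy at scale $\eta$ is at most $Nd\log(1+2/\eta)$. Theorem 2.2 therefore applies with an absolute constant $\Lambda$.

(ii) There is a map $\varphi$ from $\mathbb B$ to a Hilbert space such that $\mathcal E(Q,P)=\|\mathbb E_Q\varphi-\mathbb E_P\varphi\|$ and $\|\varphi(x)-\varphi(y)\|^2=2\|x-y\|\le4$ [16]. Let $P$ minimize the cost on the trap. Form $P'$ by replacing a uniformly chosen point of $P$ with an independent sample of $Q$. Expanding the square gives

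$$\mathbb E\,\mathcal E(Q,P')^2\le\Big(1-\frac2N\Big)\mathcal E(Q,P)^2+\frac4{N^2}.$$

Since $\mathcal E(Q,P)^2>2/N$, some replacement strictly decreases the cost and therefore leaves the trap. It satisfies $W_1(P,P')\le2/N$, which bounds the width. Sliding the point to its new position along a segment raises the cost by at most $2/N$, which bounds the depth. ∎

## 6 Conclusion

The guarantee (1) holds for any parametrization, and so does the obstruction to improving it. In high dimension, a family that memorizes with overparametrization factor $\Lambda$ has Wasserstein traps of size at least $c/\log\Lambda$, and an explicit family matches this rate.

Like (1), this is a worst-case statement. Our target depends on the family, the constant $c$ is very small, and we do not claim that a randomly initialized algorithm falls into the trap. We also leave open the case of families whose entropy is of order $N^2$ or more, which can record the pairs used in Section 3.4.
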